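# The Leading Constant for Unweighted Online Set Multicover: Ratio (1+o(1)) ln m ln n, Optimal When m and n Are Polynomially Related

Claude

*Autonomous unpublished manuscript*

***Abstract*—In online set multicover, elements of a known system of $m$ unit-cost sets over $n$ elements are requested one at a time, and each must be covered at once by a prescribed number of distinct sets. Kuhnle, Li and Thai stated a deterministic competitive ratio of $O(\log n\log m)$ for this problem. We give a deterministic algorithm with ratio $(1+o(1))\ln f\ln d$ as $f,d\to\infty$, where $f\le m$ is the largest frequency of an element and $d\le n$ is the largest size of a set. Requirements may be arbitrary and may increase over time. The algorithm takes exponential time. The same ratio is achieved in polynomial time with randomization, and deterministically when all requirements are $o(\log d)$. We then prove that the leading constant is optimal. If $(\ln n)^c\le\ln m\le n^{o(1)}$ for a fixed $c>0$, every randomized algorithm has ratio at least $(1-o(1))\ln m\ln n$, even for ordinary set cover and with unlimited computation. In this range the deterministic and randomized ratios of both problems are therefore $(1+o(1))\ln m\ln n$.**

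## I. Introduction

In device-to-device (D2D) communication, devices that do not interfere can share a radio resource block. Kuhnle, Li and Thai [14] modeled the allocation of these blocks as online set multicover (OSMC). Devices are elements, interference-free groups are sets, and a device that needs $k$ blocks must lie in $k$ chosen sets. Their main theorem states a deterministic competitive ratio of $O(\log n\log m)$ for $n$ elements and $m$ unit-cost sets.

A bound of this form is natural. Maintaining a fractional cover online loses a factor of about $\ln m$, and rounding it loses about $\ln n$. Recent lower bounds show that both logarithms are needed, up to doubly logarithmic factors [15]. They leave open whether an algorithm with unlimited computation can save a constant fraction of the product $\ln m\ln n$. They also do not say whether determinism, or large coverage requirements, make the problem harder.

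We answer these questions for a wide range of $m$ and $n$. Write $f\le m$ for the largest number of sets containing one element, and $d\le n$ for the largest set size. Throughout, sets have unit cost and the set system is known in advance. Our contributions are the following.

- We give a deterministic algorithm for OSMC with ratio $O(\log(2f)\log(2d))$, and with ratio $(1+o(1))\ln f\ln d$ as $f,d\to\infty$ (Theorem 1). It meets every requirement in full and allows repeated elements. Its running time is exponential.
- We obtain the same asymptotic ratio in polynomial time, with randomization for arbitrary requirements and deterministically for requirements $o(\log d)$ (Theorem 2). The closest earlier bound, $\log_2 f\ln d$ plus lower-order terms, is randomized [4].
- We prove a lower bound of $(1-o(1))\ln m\ln n$ for randomized algorithms, already for set cover, when $(\ln n)^c\le \ln m\le n^{o(1)}$ for a fixed $c>0$ (Theorem 3). This range includes all polynomially related $m$ and $n$, and there the optimal ratio is determined up to a factor $1+o(1)$.

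The obstacle for a deterministic algorithm is that the adversary can put sets already bought into the optimal solution and then raise the requirements. One such set can affect many elements. We use a potential that examines many elements together and counts each purchase only once. For the lower bound, we combine partition systems with an algebraic construction from private information retrieval. This produces a long sequence of covering problems that have one small common solution, although a small cover bought in advance is unlikely to solve the next problem.

Section II defines the problem. Section III presents the algorithms, and Section IV proves the lower bound. Section V discusses related work and the sources of our techniques, and Section VI concludes.

## II. Model and Problem Definition

A set system consists of a universe $E$ of $n$ elements and a collection $\mathcal S$ of $m$ subsets of $E$. Let $\mathcal S_e$ denote the collection of sets containing $e$. Thus $f=\max_e|\mathcal S_e|$ and $d=\max_{S\in\mathcal S}|S|$.

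**Problem 1** (Online Set Multicover). *The algorithm knows $(E,\mathcal S)$ and maintains a cover $A\subseteq\mathcal S$, initially empty. It receives requests $(e,k)$ with $1\le k\le|\mathcal S_e|$. Before the next request, it must add sets to $A$ until $|A\cap\mathcal S_e|\ge k$. Sets are never removed, and the cost is $|A|$.*

An element may be requested several times, so Problem 1 includes set cover with repetitions [2]. Online set cover is the case in which every $k$ is $1$. In the D2D model, Problem 1 describes a period in which the interference-free groups are fixed and demands do not decrease.

**Definition** (Competitive ratio). Let $\mathrm{OPT}$ be the least size of a subcollection that satisfies all the requests. An algorithm is *$\rho$-competitive* if $|A|\le\rho\cdot\mathrm{OPT}$ for every request sequence. For a randomized algorithm, we require $\mathbb E|A|\le\rho\cdot\mathrm{OPT}$ for every sequence fixed in advance.

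## III. Solutions

We first describe a procedure that offers sets for purchase. We then define a potential that decides which offers to accept, and bound the resulting cost.

### A. Passes and Trials

Let $\varepsilon$ be the reciprocal of an integer that is at least $10$, and put $\theta=\varepsilon^2$. Let $L$ be the least integer with $(1-\varepsilon)^L\le\theta/f$, and define
$$p_\ell=(1-\varepsilon)^{L-\ell},\qquad 0\le \ell\le L .$$
Then
$$p_0\le\theta/f,\qquad p_L=1,\qquad \varepsilon L\le\ln f+2\ln(1/\varepsilon)+\varepsilon. \tag{1}$$

**Algorithm 1:** The online procedure. All counters $N_e$ and $\ell_S$ start at $0$.

```
when request (e, k) arrives:
    while fewer than k sets of A contain e:
        N_e := N_e + 1                      // a pass for e begins
        for each set S that contains e and is not in A:
            l_S := l_S + 1
            hold a trial of S with weight p_{l_S}
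            if the trial succeeds, add S to A
```

The rule that decides trials is specified later. We always require that a trial of weight $1$ succeed. Hence each set has at most $L$ trials, and every request is eventually satisfied.

Fix a run, and let $K$ be an optimal solution for its requests. Let $N$ be the number of passes. For pass $\tau$, let $e_\tau$ be its element and $A_\tau$ the cover when it begins. Put
$$h_\tau=|(A_\tau\setminus K)\cap\mathcal S_{e_\tau}|,\qquad H=\sum_{\tau=1}^N h_\tau .$$

**Lemma 1.** *However the trials are decided, $N+H\le L|K|$.*

*Proof.* When pass $\tau$ begins, $K$ satisfies the current request and $A_\tau$ does not. Therefore
$$|(K\setminus A_\tau)\cap\mathcal S_{e_\tau}|\ge 1+h_\tau .$$
Every set counted on the left has a trial in this pass. The sets of $K$ have at most $L|K|$ trials altogether. □

### B. The Potential Function

Let $P_S$ be the total weight of the trials of $S$ held so far, and let $P=\sum_S P_S$. An element $e$ is *active* if $\sum_{S\in\mathcal S_e}P_S\ge1$. An active element stays active.

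A *test* is a vector $j=(j_e)_{e\in E}$ of nonnegative integers. Under $j$, an element $e$ *watches* a trial of $S$ if $e\in S$ and, just before the trial, $e$ is active and $N_e<j_e$. Thus $e$ stops watching when its $j_e$-th pass begins. A trial is *watched* if at least one element watches it. Whether a trial is watched is determined before its outcome is chosen.

Associate with a trial of weight $p$ the factor
$$\frac{1}{1-(1-\varepsilon)p}\ \text{ if it fails},\qquad \frac{\varepsilon}{1-(1-\varepsilon)p}\ \text{ if it succeeds}. \tag{2}$$
Let $M_j$ be the product of these factors over the watched trials. Each trial contributes once, no matter how many elements watch it.

Put $\nu=\theta/(2d)$, and define a probability distribution on the nonnegative integers by
$$\pi(0)=1-\nu,\qquad \pi(i)=\nu\theta(1-\theta)^{i-1}\quad(i\ge1).$$
Let $\lambda=\ln(1+\varepsilon-4\varepsilon^2)$, so that
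$$\varepsilon(1-5\varepsilon)\le\lambda\le\varepsilon(1-4\varepsilon).$$
Define
$$\Phi=\sum_j M_j\prod_{e\in E}\pi(j_e),\qquad \Psi=\lambda(|A|-P)+\ln\Phi .$$
Initially $\Phi=1$ and $\Psi=0$, and $\Psi$ changes only at trials.

**Algorithm 2:** The deterministic algorithm.

> Run Algorithm 1. At a trial of weight less than $1$, choose the outcome that gives the smaller value of $\Psi$, with ties resolved as failures.

This rule is computable. The value $M_j$ depends on $j_e$ only through $\min\{j_e,N_e+1\}$, so $\Phi$ is a finite sum of rational numbers. The number $\exp(\lambda)$ is also rational.

**Lemma 2.** *If a trial of weight $p$ succeeds with probability $p$, the expected change in $\Psi$ is at most $0$. Consequently, Algorithm 2 maintains $\Psi\le0$.*

*Proof.* The expected change in $|A|-P$ is $0$. The factor (2) has expectation $1$, so the expected new value of each $M_j$ equals its old value. The same then holds for $\Phi$. By concavity, $\ln\Phi$ does not increase in expectation.

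If $p<1$, the better of the two outcomes therefore does not increase $\Psi$. If $p=1$, the forced success does not increase it. □

### C. The Competitive Ratio

The main step is to show that a large total weight $P$ forces $\Phi$ to be large. Put $\Gamma=\ln d+4/\varepsilon$.

**Lemma 3.** *At the end of every run of Algorithm 1,*
$$\ln\Phi\ \ge\ \lambda P-\theta\Gamma N-(|K|+\theta H)\ln(1/\varepsilon).$$

*Proof.* The run is fixed. We choose a test at random, for the purpose of the analysis only.

*Mark* each pass independently with probability $\theta$. Let $\mu$ be the number of marked passes, so $\mathbb E\mu=\theta N$. Let $E^*$ be the set of elements that are active at the end. Then
$$|E^*|\le\sum_e\sum_{S\in\mathcal S_e}P_S\le dP .$$
If $e\in E^*$ has a marked pass, let $j_e$ be the position of its last marked pass among the passes for $e$. In all other cases let $j_e=0$.

Let $X$ be the total weight of the trials watched under $j$, and let $Y$ be the number of these trials that succeed. Put
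$$I=-\sum_{e\in E^*}\ln\pi(j_e).$$
Elements outside $E^*$ watch nothing under any test. Hence all tests that agree with $j$ on $E^*$ have the same product $M_j$, and $\ln\Phi\ge\ln M_j-I$. Since $-\ln(1-x)\ge x$, the factors (2) give
$$\ln\Phi\ge(1-\varepsilon)X-Y\ln(1/\varepsilon)-I. \tag{3}$$
We estimate the three terms in expectation.

**Claim 1.** $\mathbb E I\le\theta P+\theta N\big(\ln(2d/\theta^2)+2\big)$.

*Proof.* At most $\mu$ coordinates of $j$ are nonzero, and $\sum_e j_e\le N$. Using $-\ln(1-x)\le2x$ for $0\le x\le1/2$, we get
$$I\le2\nu|E^*|+\mu\ln\frac1{\nu\theta}+2\theta N .$$
Now substitute $|E^*|\le dP$ and $\nu=\theta/(2d)$, and take expectations. □

Call a trial of $S$ *followed* if a marked pass for some element of $S$ begins after it. Every watched trial is followed.

**Claim 2.** $\mathbb E X\ge\varepsilon(1-2\varepsilon)P-2\varepsilon N$.

*Proof.* Consider a set $S$ whose final counter is $\ell_S\ge1$. After its $\ell$-th trial, $S$ has $\ell_S-\ell$ more trials. These take place in distinct later passes, all for elements of $S$. So the $\ell$-th trial is unfollowed with probability at most $(1-\theta)^{\ell_S-\ell}$.

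Put $\sigma=1-(1-\varepsilon)(1-\theta)=\varepsilon+\theta(1-\varepsilon)$. The expected weight of the unfollowed trials of $S$ is at most
$$\sum_{\ell=1}^{\ell_S}p_\ell(1-\theta)^{\ell_S-\ell}\le\frac{p_{\ell_S}}{\sigma}=\frac{p_0+\varepsilon P_S}{\sigma}.$$
The equality holds because $p_\ell-p_{\ell-1}=\varepsilon p_\ell$.

At most $fN$ sets have a trial, and $fp_0\le\theta$. Also $\varepsilon\le\sigma\le\varepsilon(1+\varepsilon)$. The expected total weight of followed trials is therefore at least
$$P-\frac{\varepsilon P+\theta N}{\sigma}=\frac{\theta(1-\varepsilon)P-\theta N}{\sigma}\ge\varepsilon(1-2\varepsilon)P-\varepsilon N .$$

Suppose that a trial of $S$ is followed but not watched. Then some $e\in S$ has a later marked pass, and $e$ must have been inactive just before the trial. For a fixed $e$, the trials of sets in $\mathcal S_e$ that begin while $e$ is inactive have total weight less than $2$. At most $\mu$ elements have a marked pass, so the followed but unwatched trials have total weight at most $2\mu$. Finally, $2\mathbb E\mu=2\theta N\le\varepsilon N$. □

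**Claim 3.** $\mathbb E Y\le|K|+\theta H$.

*Proof.* A set has at most one successful trial, so the sets of $K$ contribute at most $|K|$ to $Y$. If the successful trial of $S\notin K$ is watched, then it is followed. In that case $S\in(A_\tau\setminus K)\cap\mathcal S_{e_\tau}$ for some marked pass $\tau$. Thus
$$Y\le|K|+\sum_{\tau\text{ marked}}h_\tau ,$$
and we take expectations. □

Take expectations in (3) and apply the three claims. The coefficient of $P$ is
$$\varepsilon(1-\varepsilon)(1-2\varepsilon)-\theta\ge\varepsilon(1-4\varepsilon)\ge\lambda .$$
The coefficient of $-N$ is at most
$$\theta\Big(\ln d+\frac2\varepsilon+\ln\frac2{\varepsilon^4}+2\Big)\le\theta\Gamma,$$
because $\ln(2/\varepsilon^4)+2\le2/\varepsilon$ for $\varepsilon\le1/10$. This proves the lemma. □

**Theorem 1.** *For every integer $1/\varepsilon\ge10$, Algorithm 2 is a deterministic algorithm for Problem 1 with competitive ratio at most*
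$$\rho_\varepsilon=\frac{\big(\ln f+3\ln(1/\varepsilon)\big)\big(\ln d+4/\varepsilon\big)}{1-5\varepsilon}.$$
*This is $O(\log(2f)\log(2d))$ for $\varepsilon=1/10$. For a suitable choice of $\varepsilon$, it is $(1+o(1))\ln f\ln d$ as $\min\{f,d\}\to\infty$.*

*Proof.* Since $\ln(1/\varepsilon)\le\Gamma$, Lemmas 3 and 1 give, for every run,
$$
\begin{aligned}
\lambda|A|-\Psi=\lambda P-\ln\Phi
&\le\theta\Gamma(N+H)+|K|\ln(1/\varepsilon)\\
&\le\big(\theta\Gamma L+\ln(1/\varepsilon)\big)|K| .
\end{aligned}
$$
By (1) and the inequality $1/\varepsilon\le\Gamma/4$,
$$\theta\Gamma L+\ln(1/\varepsilon)\le\varepsilon\Gamma\Big(\varepsilon L+\tfrac14\ln(1/\varepsilon)\Big)\le\varepsilon\Gamma\big(\ln f+3\ln(1/\varepsilon)\big).$$
Dividing by $\lambda\ge\varepsilon(1-5\varepsilon)$, we obtain
$$|A|\le\rho_\varepsilon|K|+\Psi/\lambda. \tag{4}$$
Algorithm 2 has $\Psi\le0$ by Lemma 2, which proves the bound. For the last assertion, take $1/\varepsilon=\max\{10,\lceil\sqrt{\ln\min\{f,d\}}\,\rceil\}$. □

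### D. Polynomial-Time Variants

Direct evaluation of $\Phi$ takes exponential time. We can avoid this by tossing coins, or by treating the elements separately.

**Theorem 2.** *For every integer $1/\varepsilon\ge10$, Problem 1 has the following algorithms, each running in time polynomial in $n$, $m$ and $1/\varepsilon$ per request.*

1. *A randomized algorithm with ratio at most $\rho_\varepsilon$.*
2. *A deterministic algorithm that, on sequences whose requirements are at most $\kappa$, has ratio at most*
$$\frac{\big(\ln f+3\ln(1/\varepsilon)\big)\big(\ln d+4/\varepsilon+\kappa\ln(1/\varepsilon)\big)}{1-5\varepsilon}.$$

*If $\min\{f,d\}\to\infty$ and $\kappa=o(\ln d)$, the second ratio is $(1+o(1))\ln f\ln d$ when $\varepsilon$ tends to $0$ slowly enough.*

*Proof.* (1) Let each trial succeed with probability equal to its weight. There are at most $mL$ trials, so Lemma 2 gives $\mathbb E\Psi\le0$ at the end. Take expectations in (4).

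(2) Let $M_{e,i}$ be the product of the factors (2) over the trials that $e$ watches when $j_e=i$. In Algorithm 2, replace $\Phi$ by
$$\Phi'=\prod_{e\in E}\Phi_e,\qquad \Phi_e=\sum_{i\ge0}\pi(i)M_{e,i}.$$
The proof of Lemma 2 applies to each term $\ln\Phi_e$. Hence the algorithm maintains $\lambda(|A|-P)+\ln\Phi'\le0$.

Expanding the product shows that $\Phi'$ is obtained from $\Phi$ by replacing $M_j$ with $\prod_eM_{e,j_e}$. Thus (3) holds for $\Phi'$, provided that $X$ and $Y$ count each trial once for every element that watches it. This can only increase $X$, so Claims 1 and 2 still hold.

An element $e$ with $j_e\ge1$ watches fewer than $\kappa$ successful trials, since its request is unsatisfied when its $j_e$-th pass begins. Hence $Y\le\kappa\mu$, and Claim 3 is replaced by $\mathbb EY\le\theta\kappa N$. We conclude that
$$\lambda|A|\le\lambda P-\ln\Phi'\le\theta\big(\Gamma+\kappa\ln(1/\varepsilon)\big)N .$$
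The ratio follows from $N\le L|K|$ and (1).

There are at most $mL$ passes and at most $mL$ trials. All $M_{e,i}$ with $i>N_e$ are equal, so $\Phi'$ is a rational number of polynomial length that can be computed in polynomial time. □

## IV. A Matching Lower Bound

The auxiliary notation of this section is independent of that of Section III.

**Theorem 3.** *For every $0<\varepsilon\le1/10$ there is an $n_0$ with the following property. Suppose that $n\ge n_0$ and*
$$(\ln n)^\varepsilon\le\ln m\le n^\varepsilon .$$
*Then there is a set system with at most $n$ elements and at most $m$ sets on which every randomized algorithm for unweighted online set cover has competitive ratio at least $(1-9\varepsilon)\ln m\ln n$. This holds even if the algorithm knows the system and has unlimited computation.*

Each set in the construction will carry a guess at a hidden string. Only sets whose guesses agree with the recently revealed symbols are useful. One part of the construction forces the algorithm to hold about $\ln n$ useful sets for each set of the optimum. The other part reveals the string slowly, so that the algorithm must replace these sets about $\ln m$ times.

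### A. Two Combinatorial Tools

The first tool is a form of the Frankl–Wilson construction [9], [3], and the second is a form of Feige's partition systems [8]. We include their proofs.

**Lemma 4.** *Let $p<q$ be primes, let $h,T$ be positive integers, and put $r=2^{pq}h^q$ and $T_0=h^{pq-1}$. There are $T\times T$ matrices $a$ over $\mathbb F_p$ and $b$ over $\mathbb F_q$ such that:*

1. *$a_{tt}=1$ and $b_{tt}=1$ for every $t$;*
2. *if $s\ne t$, then $a_{st}=0$ or $b_{st}=0$;*
3. *$\operatorname{rank}a\le r\lceil T/T_0\rceil$ and $\operatorname{rank}b\le r$.*

*Proof.* First let $T=T_0$, and index rows and columns by the strings in $[h]^{pq-1}$. Let $\Delta(s,t)$ be the Hamming distance, and set
$$a_{st}=1-\Delta(s,t)^{p-1}\bmod p,\qquad b_{st}=1-\Delta(s,t)^{q-1}\bmod q .$$
The diagonal entries are $1$. If both entries at $(s,t)$ are nonzero, then both $p$ and $q$ divide $\Delta(s,t)$. Since $\Delta(s,t)<pq$, this forces $s=t$.

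Expand the powers of $\Delta(s,t)=\sum_i\mathbf 1[s_i\ne t_i]$. Each column of either matrix is then a linear combination of functions that depend on at most $q-1$ coordinates of $s$. Over either field, these functions span a space of dimension at most $2^{pq}h^{q-1}\le r$.

For general $T$, use $\lceil T/T_0\rceil$ block rows and block columns. Put the first matrix in the diagonal blocks of $a$, with zeros elsewhere. Put the second matrix in every block of $b$. Finally, keep the first $T$ rows and columns. □

**Lemma 5.** *Let $\mathbb F$ be a finite set, $q$ a prime and $\Lambda$ a positive integer. There is a family $\mathcal G$ of maps $\mathbb F\to\mathbb F_q$, with*
$$|\mathcal G|\le\big\lceil q|\mathbb F|\exp(\Lambda/(q-1))\big\rceil,$$
*that has the following property. For every partial map $\phi$ from $\mathbb F$ to $\mathbb F_q$ defined on at most $\Lambda$ points, some $g\in\mathcal G$ differs from $\phi$ at all of those points.*

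*Proof.* A uniformly random map works for a given $\phi$ with probability at least $(1-1/q)^\Lambda\ge\exp(-\Lambda/(q-1))$. If the stated number of maps is drawn independently, they all fail with probability at most $\exp(-q|\mathbb F|)$. There are at most $(q+1)^{|\mathbb F|}<\exp(q|\mathbb F|)$ partial maps, so a union bound completes the proof. □

### B. The Set System

Fix primes $q>p>10/\varepsilon$, and let $Q=\lceil\exp(1/\varepsilon)\rceil$. These are constants. Asymptotic notation below refers to $n\to\infty$ with $\varepsilon$ fixed, uniformly over the permitted values of $m$. Put
$$D=\Big\lfloor\frac{(1-\varepsilon)\ln m}{\ln Q}\Big\rfloor,\qquad R=\lceil\ln^2n\rceil,\qquad T=D(Q-1)R,$$
$$\Lambda=\lfloor(1-3\varepsilon)(q-1)\ln n\rfloor .$$
Let $W$ be the least integer with $Q^W\ge D/\varepsilon$, so $Q^W=O(D)$. Let $\mathbb F$ be a field of characteristic $p$ with $\Lambda^2\le|\mathbb F|\le p\Lambda^2$. Take $\mathcal G$ from Lemma 5. Then $|\mathcal G|\le n^{1-3\varepsilon+o(1)}$.

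Apply Lemma 4 with $h=\lceil(\ln n)^{\varepsilon/(2q)}\rceil$. This gives
$$r=O\big((\ln n)^{\varepsilon/2}\big),\qquad T_0\ge(\ln n)^{\varepsilon(p-1)/2}\ge\ln^4n. \tag{5}$$
Let $U\subseteq\mathbb F_q^T$ be the column space of $b$. Let $Z\subseteq\mathbb F^T$ be the row space of $a$ over $\mathbb F$.

A *$t$-line* is a coset in $U$ of the subspace spanned by the $t$-th column of $b$. For each $t$, the $t$-lines partition $U$ into $|U|/q$ parts. Since $b_{tt}=1$, the coordinate $u_t$ takes each value of $\mathbb F_q$ exactly once on each $t$-line.

We divide the *rounds* $1,\dots,T$ into $D$ consecutive *stages*. Stage $i$ consists of the *phases* $(i,Q),(i,Q-1),\dots,(i,2)$, in this order, and each phase has $R$ rounds. The *window* of stage $i$ is
$$J_i=\{i':\max\{1,i-W\}\le i'<i\}.$$

The sets are indexed by the triples
$$(u,z,y)\in U\times Z\times[Q]^D .$$
The elements are the tuples $(t,\ell,\omega,c,V,g)$ in which:

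- $t$ is a round, belonging to some stage $i$, and $\ell$ is a $t$-line;
- $\omega$ is a map $\mathbb F_q\to\mathbb F$;
- $c\in[Q]^{J_i}$, and $V$ is a nonempty subset of $[Q]$;
- $g\in\mathcal G$.

The set $(u,z,y)$ contains this element exactly when
$$u\in\ell,\qquad y|_{J_i}=c,\qquad y_i\in V,\qquad g\big(z_t-\omega(u_t)\big)=u_t. \tag{6}$$
If several triples describe the same subset, the duplicates can be deleted without affecting the lower bound.

**Lemma 6.** *For large $n$, this system has at most $m$ sets and at most $n$ elements.*

*Proof.* We have $\ln|\mathbb F|=O(\ln\ln n)$ and $T=O(\ln m\ln^2n)$. By (5) and the assumption $\ln m\ge(\ln n)^\varepsilon$,
$$\ln(|U||Z|)\le r\ln q+r(1+T/T_0)\ln|\mathbb F|=o(\ln m).$$
Since $Q^D\le m^{1-\varepsilon}$, there are at most $m$ sets.

By (5), $|U|\le q^r=n^{o(1)}$. Also $D\le\ln m\le n^\varepsilon$. The number of elements is therefore at most
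$$T\,|U|\,|\mathbb F|^q\,Q^W\,2^Q\,|\mathcal G|\le D^2n^{1-3\varepsilon+o(1)}\le n^{1-\varepsilon+o(1)} .$$
This is at most $n$ for large $n$. □

### C. The Request Sequence

The adversary makes the following choices in advance, independently and uniformly:

- a map $w_t:\mathbb F_q\to\mathbb F$ for each round $t$;
- an ordering of $[Q]$ for each stage $i$.

Let $V_{i,j}$ consist of the last $j$ symbols in the ordering of stage $i$, and let $y_i^*$ be its last symbol. In a round $t$ of phase $(i,j)$, the adversary requests, in a fixed order, all the elements
$$(t,\ell,w_t,y^*|_{J_i},V_{i,j},g),\qquad \ell\text{ a $t$-line},\quad g\in\mathcal G. \tag{7}$$
The *label* of a set $(u,z,y)$ in round $t$ is $z_t-w_t(u_t)$.

**Lemma 7.** *For all choices of the adversary, $\mathrm{OPT}\le|U|$.*

*Proof.* For each $u\in U$, define $z^u\in Z$ by
$$z^u_t=\sum_{s=1}^T w_s(u_s)\,a_{st}.$$
We show that the $|U|$ sets $(u,z^u,y^*)$ cover all requests. In round $t$, the label of such a set is
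$$z^u_t-w_t(u_t)=\sum_{s\ne t}w_s(u_s)\,a_{st}.$$
If $s\ne t$ and $a_{st}\ne0$, then $b_{st}=0$, so $u_s$ is constant on every $t$-line. Hence the $q$ chosen sets with $u$ on a given $t$-line $\ell$ have a common label $x$.

For any $g\in\mathcal G$, take the point $u\in\ell$ with $u_t=g(x)$. The set $(u,z^u,y^*)$ satisfies (6) for the element (7). □

### D. The Cost of an Online Algorithm

Fix a deterministic algorithm, and let $A$ be its final cover. A set $(u,z,y)$ is *live* in phase $(i,j)$ if $y|_{J_i}=y^*|_{J_i}$ and $y_i\in V_{i,j}$. Only live sets cover requests of that phase. Let $X_{i,j}$ be the number of live sets that the algorithm owns at the end of the phase, and put
$$B=(1-\varepsilon)\Lambda|U|/q .$$
Sums over $(i,j)$ range over all phases.

The next lemma shows that holding few live sets is expensive.

**Lemma 8.**
$$\sum_{i,j}\Pr[X_{i,j}\le B]\le\frac{2q}{\varepsilon R|U|}\,\mathbb E|A| .$$

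*Proof.* Consider a round $t$. Condition on all the orderings and on $w_1,\dots,w_{t-1}$. This determines the cover at the start of the round, while $w_t$ remains uniform.

Suppose that this cover contains at most $B$ live sets. Assign each live set $(u,z,y)$ of the cover to the $t$-line through $u$. At most $B/\Lambda$ lines receive more than $\Lambda$ sets. So at least $\varepsilon|U|/q$ lines receive at most $\Lambda$ sets. Fix such a line $\ell$.

Two sets at different points of $\ell$ have different values of $u_t$. Their labels are therefore independent and uniform in $\mathbb F$. With probability at least
$$1-\binom\Lambda2\frac1{|\mathbb F|}\ge\frac12,$$
no two of the assigned sets at different points have the same label.

In that event, sending the label of each assigned set to its coordinate $u_t$ defines a partial map on at most $\Lambda$ points. Lemma 5 gives a $g\in\mathcal G$ that differs from this map throughout its domain. By (6), the request (7) for $\ell$ and $g$ lies in no set owned at the start of the round. The algorithm must therefore buy a set with $u\in\ell$ during the round.

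The $t$-lines are disjoint, so the conditional expected cost of the round is at least $\varepsilon|U|/(2q)$.

Within a phase, the definition of a live set does not change and the cover only grows. If $X_{i,j}\le B$, then each of the $R$ rounds of the phase starts with at most $B$ live sets in the cover. The expected cost of the phase is thus at least
$$\frac{\varepsilon R|U|}{2q}\Pr[X_{i,j}\le B].$$
Summing over the phases proves the lemma. □

Holding many live sets is also expensive, because they must be replaced as the string is revealed.

**Lemma 9.**
$$\sum_{i,j}\frac{\mathbb E X_{i,j}}{j}\le(1+\varepsilon)\,\mathbb E|A| .$$

*Proof.* Say that a set $(u,z,y)$ suffers a *loss* at the end of phase $(i,j)$ if it is owned and live at that time and $y_i$ is the unique symbol of $V_{i,j}\setminus V_{i,j-1}$. Given the requests up to that time, this symbol is uniform in $V_{i,j}$. The left side of the lemma is therefore the expected total number of losses.

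A set suffers at most one loss in each stage. Fix a set $(u,z,y)$, and condition on the event that its first loss occurs in stage $i$. This event is independent of the orderings of later stages.

On this event $y_i\ne y_i^*$, so the set is not live in stages $i+1,\dots,i+W$. To be live in a stage $i'>i+W$, it must agree with $y^*$ on the $W$ positions of $J_{i'}$. All these positions exceed $i$, so this has probability $Q^{-W}$. The conditional expected number of further losses is at most $DQ^{-W}\le\varepsilon$.

It follows that the expected number of losses of a set is at most $1+\varepsilon$ times the probability that it is ever bought. Sum over the sets. □

*Proof of Theorem 3.* We have $\mathbb EX_{i,j}\ge B\,(1-\Pr[X_{i,j}\le B])$. Lemmas 9 and 8 give
$$(1+\varepsilon)\mathbb E|A|\ \ge\ BD\sum_{j=2}^Q\frac1j-\frac{2qB}{\varepsilon R|U|}\,\mathbb E|A| .$$
The coefficient in the last term is at most $2\Lambda/(\varepsilon R)$, which is at most $\varepsilon$ for large $n$. Also
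$$\sum_{j=2}^Q\frac1j\ge\ln Q-1\ge(1-\varepsilon)\ln Q .$$
Substituting the values of $B$, $D$ and $\Lambda$, and using $1/q<\varepsilon/10$, we find that for large $n$
$$
\frac{\mathbb E|A|}{|U|}\ \ge\ \frac{(1-\varepsilon)^3(1-3\varepsilon)(1-1/q)-o(1)}{1+2\varepsilon}\,\ln m\ln n\ \ge\ (1-9\varepsilon)\ln m\ln n .
$$
This holds for every deterministic algorithm under one input distribution. By averaging, every randomized algorithm has a fixed request sequence on which its expected cost is at least $(1-9\varepsilon)|U|\ln m\ln n$. Lemmas 6 and 7 complete the proof. □

**Corollary 1.** *Fix $c>0$, and let $n\to\infty$ with $(\ln n)^c\le\ln m\le n^{o(1)}$. Over known, unweighted set systems with at most $m$ sets and at most $n$ elements, the optimal competitive ratio is*
$$(1+o(1))\ln m\ln n .$$
*This holds for deterministic and for randomized algorithms, and for set cover, set multicover and set cover with repetitions.*

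*Proof.* For the upper bound, use $f\le m$ and $d\le n$ in Theorem 1, with $\varepsilon$ tending slowly to $0$. For the lower bound, Theorem 3 applies eventually for every fixed $\varepsilon\le\min\{c,1/10\}$, and set cover is a special case of the other two problems. □

*Remark.* The lower bound also applies when the set system is revealed online and $n$ bounds only the number of requested elements. Since $f\le m$ and $d\le n$, it also shows that the constant $1$ in the bound $(1+o(1))\ln f\ln d$ cannot be reduced in general.

## V. Related Work

Alon, Awerbuch, Azar, Buchbinder and Naor [1] gave a deterministic $O(\log m\log n)$-competitive algorithm for online set cover. Buchbinder and Naor [5] developed the primal-dual approach to it. For set cover with repetitions, Alon, Azar and Gutner [2] obtained the same order with randomization, and deterministically when a constant fraction of each requirement may be left unmet. Gupta and Nagarajan [12] gave a randomized algorithm for general covering integer programs whose ratio depends only on row and column sparsity.

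Kuhnle, Li and Thai [14] stated the deterministic $O(\log n\log m)$ bound with all requirements met. Their derandomization lemma offsets an increase in the weight of a set by the option of adding that set to the cover. As written, it does not address a set that is already in the cover. Our proofs do not use that lemma.

The closest algorithm to ours is the randomized winnowing algorithm of Berman and DasGupta [4]. For unit costs and a common requirement $k$, its ratio is at most
$$1+\log_2f\cdot\max\Big\{5,\ 2+\ln\frac{d}{k\log_2f}\Big\}.$$
Their algorithm also handles costs and unknown set systems, and this bound can be smaller than ours when $k\log f$ is a sufficiently large power of $d$. Algorithm 1 is their scheme with more slowly growing probabilities, and Lemma 1 is a version of their count of heavy sets. Choosing outcomes by a potential follows the method of pessimistic estimators [16], as used in [1]. The new ingredients in Section III are the joint tests and their analysis by marking passes.

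For lower bounds, [1] proved $\Omega(\log m\log n/(\log\log m+\log\log n))$ for deterministic algorithms over a wide range of parameters. Korman [13] proved $\Omega(\log m\log n)$ for polynomial-time randomized algorithms with $m$ polynomial in $n$, assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Doron-Arad and Naor [6] gave an unconditional randomized bound of $\tilde\Omega(\sqrt m)$. Levin [15] then proved $\Omega(\log m\log n/(\log\log m+\log\log n))$ unconditionally for randomized algorithms, for $\log^2n\le m\le2^n$, when the set system is revealed online. His range is wider than ours, while Theorem 3 determines the leading constant.

Attaching a guess at a hidden path to each set is a device from [13] and [15]. The use of many-part partition systems to reach the constant $1$ comes from Feige's offline hardness theorem [8]. The matrices in Lemma 4 are a simple matching-vector family [9], [3], [11]. The identity in Lemma 7 adapts the way such families are used in private information retrieval by Dvir and Gopi [7] and by Ghasemi, Kopparty and Sudan [10]. Here it plays the role that a probabilistically checkable proof plays in [8] and [13], so no complexity assumption is needed.

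## VI. Conclusions

For unweighted online set multicover on a known set system, we obtained a deterministic ratio of $(1+o(1))\ln f\ln d$ as $f,d\to\infty$. When $(\ln n)^c\le\ln m\le n^{o(1)}$ for a fixed $c>0$, the resulting bound $(1+o(1))\ln m\ln n$ is optimal, even for randomized set cover. In this range, determinism and arbitrary requirements cost only a factor $1+o(1)$ in the worst case.

Our deterministic algorithm for unrestricted requirements takes exponential time, and we do not know whether its ratio can be achieved deterministically in polynomial time. We also have not determined the leading constant for weighted multicover, or for $m$ and $n$ outside the range of Corollary 1.
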